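# Componentwise $(L_0,L_1)$-Lipschitz Monotone Variational Inequalities: A Near-Optimal Deterministic Method under One-Sided Growth and Hardness under Two-Sided Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known rates for constrained monotone $(L_0,L_1)$-Lipschitz variational inequalities (VIs) grow with the magnitude of the operator. We study a componentwise version of this condition, $\sum_j x_j|\partial_jF_i(x)|\le L_0+L_1F_i(x)$, on the unit cube with explicit packing and covering constraints. The operator need not be a gradient, and its Jacobian may have entries of both signs. We give a deterministic method that uses $O(L_1\varepsilon^{-1}\log^{12}R)$ operator evaluations, where $R$ bounds the dimension, the numerical data, the Lipschitz constant and $1/\varepsilon$. Its rounded last iterate satisfies every individual feasibility and complementarity condition to scaled error $\varepsilon$. A lower bound for deterministic methods shows that the factor $L_1/\varepsilon$ is optimal. The one-sided form of the condition is essential. If $F_i$ is replaced by $|F_i|$, even randomized methods need $n^{\Omega(1)}$ evaluations in dimension $n$, in a parameter regime where the one-sided class needs polylogarithmically many.

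## 1 Introduction

Equilibria of games and of congested networks are solutions of a variational inequality [8]:
$$\text{find }x^*\in U\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in U.\tag{1}$$
We consider Lipschitz operators $F:[0,1]^n\to\mathbb R^n$ and nonempty sets
$$U=\{x\in[0,1]^n:\ Px\le\mathbf 1,\ Cx\ge\mathbf 1\},\tag{2}$$
where $P$ and $C$ are given nonnegative matrices. Their rows describe capacities and demands, and either matrix may be absent.

**Problem Classes.** The normwise condition $\|\mathbf J(x)\|\le L_0+L_1\|F(x)\|^\alpha$ lets the Jacobian grow with the operator [3, 17, 19]. Greenberg and Loizou [11] proved $O(1/K)$ rates for the averaged iterates of two extragradient methods on constrained monotone problems of this type. Their constants grow with $\|F(x^*)\|$ and with the initial distance $D_0$, exponentially so in $L_1D_0$ when $\alpha=1$. Rudomanov et al. [15] then determined the unconstrained complexity for $\alpha=1$ up to logarithms. They also showed that, with constraints, no bound in terms of $L_0$, $L_1$, the diameter and the accuracy alone is possible.

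The traffic example in [11] suggests a different condition. Its travel times are quartic polynomials, so the normwise rates deteriorate polynomially as demand grows. Yet a one percent change in the flows changes each travel time by at most about four percent, whatever the demand. We therefore measure changes of $x$ in relative terms and treat each component of $F$ separately.

**Assumption 1.** $F$ is monotone: $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in[0,1]^n$.

**Assumption 2 (one-sided growth).** There are $L_0>0$ and $L_1\ge1$ such that, along every $C^1$ curve in $(0,1]^n$ with $|\dot x_j|\le x_j$ for all $j$,
$$|\dot F_i|\le L_0+L_1F_i\qquad\text{almost everywhere, for every }i.\tag{3}$$

For differentiable $F$ this reads $\sum_jx_j|\partial_jF_i|\le L_0+L_1F_i$. We speak of *two-sided growth* when the right side is $L_0+L_1|F_i|$.

Every polynomial operator of degree $\beta\ge1$ satisfies (3) with $L_1=\beta$. Indeed, write $F=F^+-F^-$, where both parts have nonnegative coefficients. Then $|\dot F_i|\le\beta(F_i+2F_i^-)$, so any positive $L_0\ge2\beta\max_iF_i^-(\mathbf 1)$ works. The positive coefficients do not affect $L_0$ or $L_1$.

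### 1.1 Main Contributions

**A method with polylogarithmic dependence on the data.** Under Assumptions 1 and 2, we solve (1)–(2) with $\tilde O(L_1/\varepsilon)$ evaluations (Theorem 1). Here $\tilde O$ hides powers of the logarithm of the dimension, the numerical data and $1/\varepsilon$. The guarantee holds for each coordinate and each constraint separately.

**Optimality.** Deterministic methods need $\Omega(L_1/\varepsilon)$ evaluations (Theorem 2). The upper bound is thus tight in both parameters, up to logarithms.

**Hardness of two-sided growth.** With $|F_i|$ in (3), the corresponding bound fails by a factor polynomial in the dimension, even for randomized methods (Theorem 3).

| Work | Operator | Constraints | Guarantee |
|---|---|---|---|
| [11] | monotone, normwise | closed convex set | $O(1/K)$ averaged gap; constant grows with $D_0$ and $\lVert F(x^*)\rVert$ |
| [15] | monotone, normwise | none | $\tilde\Theta(L_0D_0/\varepsilon+(L_1D_0)^{6/5})$ |
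| [9] | separable costs of bounded elasticity | route demands | approximate equilibrium for most of the traffic |
| [13] | zero | packing and covering | $\tilde O(\varepsilon^{-3})$ rounds |
| [6] | constant | pure packing or pure covering | $\tilde O(\varepsilon^{-1})$ rounds |
| This work | monotone, condition (3) | packing and covering | $\tilde\Theta(L_1/\varepsilon)$, deterministic, componentwise |

*Table 1. Closest results. The classes and accuracy measures differ between rows.*

## 2 Componentwise $(L_0,L_1)$-Lipschitz: Setting and Steps

Products, quotients, logarithms and inequalities of vectors are taken coordinatewise. Computation is in exact real arithmetic, including $\exp$ and $\log$.

Put $b=L_0/L_1$. Applying (3) to constant curves gives $F\ge-b\mathbf 1$. Fix $\varepsilon\in(0,1/4]$. The method is given $L_0$, $L_1$ and a number $R\ge100$ that bounds each of the following:

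- the total number of variables and rows, and the entries of $P$ and $C$;
- $L_1$, $b$, $1/b$ and $1/\varepsilon$;
- $\sup\|F\|_\infty$ and the Lipschitz constant of $F$ in the maximum norm.

Introduce multipliers $y$ and $\pi$. For $z=(x,y,\pi)$ let
$$G(z)=\big(F(x)+P^\top y-C^\top\pi,\ \ \mathbf 1-Px,\ \ Cx-\mathbf 1\big),\qquad w=b\mathbf 1+C^\top\pi.$$
The operator $G$ is monotone because its coupling terms are skew-symmetric.

**Definition 1.** Let $z\ge0$ with $x\le\mathbf 1$, and put $\tau=\varepsilon(w,\mathbf 1,\mathbf 1)$. We call $z$ an *$\varepsilon$-equilibrium* if every coordinate $a$ satisfies:

- $G_a(z)\le\tau_a$, unless $z_a=0$;
- $G_a(z)\ge-\tau_a$, unless $z_a$ is a coordinate of $x$ equal to $1$.

With zero tolerance these are the KKT conditions of (1). In general, the constraints may be violated by a relative amount $\varepsilon$, and the error in coordinate $i$ of $x$ is measured against its own price $w_i$.

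### 2.1 Step Selection

Set
$$\ell=8\log R,\quad\delta=e^{-\ell},\quad M=4\ell,\quad\Lambda=128\ell^2,\quad W=9\Lambda\ell,$$
$$\gamma=\frac1{100\ell^2},\quad\mu=\frac{\varepsilon}{10\Lambda\ell},\quad\kappa=\gamma\mu,\quad A=c_1\ell^3,\quad\zeta=R^{-c_2},\quad T=\Big\lceil\frac{c_2\ell}\kappa\Big\rceil.$$
Here $c_1$, and then $c_2$, are sufficiently large absolute constants.

Let $Z$ be the box in which $x\in[\delta,1]^n$ and all multipliers lie in $[\delta,1/\delta]$. Let $g(s)=s-s\log s$ and $H(x)=Cg(x)$. On $Z$ we have
$$Cx\le H(x)\le(\ell+1)Cx.\tag{4}$$

The state of the method is a point $(x,y,\pi)\in Z$ and a vector $h$, which is a truncated copy of $H(x)$. Trial points range over
$$\mathcal N=\{u\in[\delta,1]^n:\ x/A\le u\le e^{2\gamma}x\}.$$
This box is deliberately asymmetric: a coordinate can fall much faster than it can rise. Write $[\,\cdot\,]_\ell$ for clipping to $[-\ell,\ell]$. For $u\in\mathcal N$ define
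$$h_k(u)=\begin{cases}H_k(u),&h_k<M,\\ \min\{H_k(u),h_k\},&h_k\ge M,\end{cases}$$
$$\begin{aligned}
\log y(u)&=\Big[(1-\kappa)\log y+\tfrac\gamma\Lambda(Pu-\mathbf 1)\Big]_\ell,\\
\log\pi(u)&=\Big[(1-\kappa)\log\pi+\tfrac1\Lambda\big(\gamma(\mathbf 1-Cu)+h(u)-(1-\kappa)h\big)\Big]_\ell.
\end{aligned}\tag{5}$$
Finally, with $w(u)=b\mathbf 1+C^\top\pi(u)$ and $c(u)=F(u)+b\mathbf 1+P^\top y(u)\ge0$, put
$$\Gamma(u)=\gamma c(u)+w(u)(\log u-\gamma\mathbf 1)-(1-\kappa)\,w\log x.\tag{6}$$

**Algorithm 1.**

1. Start from $x^0=\delta\mathbf 1$, $y^0=\mathbf 1$, $\pi^0=\mathbf 1$ and $h^0=H(x^0)$.
2. For $t=1,\dots,T$:
   - Form $\mathcal N$ and $\Gamma$ from state $t-1$. Denote by $u^t$ the exact solution of the VI for $\Gamma$ on $\mathcal N$.
   - Compute $x^t\in\mathcal N$ with $\|x^t-u^t\|_\infty\le\zeta$, as in Lemma 2.
   - Set $(y^t,\pi^t,h^t)=(y(x^t),\pi(x^t),h(x^t))$.
3. Return $z^T$ after setting all coordinates that are at most $2\delta$ to $0$, and all coordinates of $x^T$ that are at least $1-\delta$ to $1$.

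### 2.2 Bounds on a Single Step

A heavily loaded row might seem to force short steps. The first lemma shows that the multiplier of such a row has already reached the end of its range.

**Lemma 1.** At every state of Algorithm 1 and for every $u\in\mathcal N$:

(a) $h_k\le\min\{H_k(x),2M\}$, and $h_k=H_k(x)$ if $h_k<M$. If $h_k(u)<H_k(u)$, then $h_k(u)=h_k$ and $\pi_k(u)\le\max\{\delta,(1-\kappa)\pi_k\}$.

(b) If $(Pu)_j\ge W$, then $y_j(u)=1/\delta$. If $(Cu)_k\ge W$, then $\pi_k(u)=\delta$. The same implications hold for the state $(x,y,\pi)$ itself.

(c) $\|\log(y(u)/y)\|_\infty\le1/\ell$ and $\|\log(\pi(u)/\pi)\|_\infty\le1/\ell$. Moreover, $\pi(u)\le e^{\gamma/(8\ell)}\pi$.

(d) $\log y(u)$ and $\log\pi(u)$ are $(1/\ell)$-Lipschitz functions of $\log u$ in the maximum norm.

**Lemma 2.** Under Assumptions 1 and 2, the VI for $\Gamma$ on $\mathcal N$ has a unique solution $u^*$, and $u_i^*<e^{2\gamma}x_i$ for all $i$. A point of $\mathcal N$ within $\zeta$ of $u^*$ in the maximum norm can be computed with $O(L_1\ell^6)$ evaluations of $\Gamma$.

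## 3 Convergence Analysis

### 3.1 Monotone VIs with One-Sided Growth

**Theorem 1.** Let Assumptions 1 and 2 hold, let the set $U$ in (2) be nonempty, and let $\varepsilon$ and $R$ be as in Section 2. Algorithm 1 returns an $\varepsilon$-equilibrium after
$$O\Big(\frac{L_1}{\varepsilon}\log^{12}R\Big)$$
evaluations of $F$. Each evaluation comes with $O(1)$ coordinatewise vector operations and products with $P$, $C$ and their transposes.

The main difficulty is the restriction $u\ge x/A$. It clips the large positive components of the operator one at a time, and such clipping does not preserve monotonicity. The resulting error cannot be neglected in any single step. We control it by applying monotonicity a second time, to consecutive iterates. This shows that the error contracts, up to a small multiple of the progress made by the steps (Lemma 7).

When $U$ is the cube, call $x$ an *$\eta$-solution* if $F_i(x)\le\eta$ whenever $x_i>0$, and $F_i(x)\ge-\eta$ whenever $x_i<1$. Taking $\varepsilon=\min\{1/4,\eta/b\}$ gives the following bound.

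**Corollary 1.** Under Assumptions 1 and 2, an $\eta$-solution on $[0,1]^n$ can be found with $O\big((L_0/\eta+L_1)\log^{12}R\big)$ evaluations.

### 3.2 Traffic Equilibria

Consider the traffic model of Dafermos [5], with listed routes and optional hard link capacities. The cost $\mathsf t_e(v)$ of link $e$ may depend on all link loads, asymmetrically and with either sign.

**Corollary 2.** Let the link cost map be continuously differentiable, positive and monotone on the nonnegative orthant. Suppose that $\sum_{e'}v_{e'}|\partial_{e'}\mathsf t_e|\le\beta\,\mathsf t_e$ for some $\beta\ge1$, and that the demands can be routed within the capacities. Then $O(\beta\varepsilon^{-1}\log^{12}R)$ cost evaluations yield a flow and nonnegative link tolls such that:

- every demand is met within a factor $1\pm\varepsilon$;
- every load is at most $1+\varepsilon$ times its capacity;
- only links loaded to at least $1-\varepsilon$ times their capacity carry a toll;
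- including tolls, every used route costs at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2$ times the cheapest listed route for the same origin and destination.

Here $R$ is the size parameter of the route formulation in Appendix D.4.

### 3.3 Lower Bounds

In this subsection a method learns about $F$ only through its values at points of $[0,1]^n$.

**Theorem 2.** Let $L_0=L_1\ge1$ and $\varepsilon\le1/4$, and suppose that $n=\lfloor L_1/(13\varepsilon)\rfloor\ge2$. There is a family of operators on $U=[0,1]^n$ that satisfy Assumptions 1 and 2, with $R=O(L_1/\varepsilon)$, on which every deterministic method needs at least $n-1$ evaluations in the worst case to find an $\varepsilon$-equilibrium.

**Theorem 3.** Let $N$ be sufficiently large, $n=N^6$ and $\eta=1/N$. There is a family of monotone operators on $[0,1]^n$, with values and Lipschitz constants bounded by $n^{O(1)}$, that have two-sided growth with
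$$L_1=O(\log^4n),\qquad L_0/\eta=O(\log^6n).$$
Every randomized method that finds an $\eta$-solution of each member with probability at least $1/2$ needs $\Omega(n^{1/6}/\log^2n)$ evaluations in the worst case.

For the same parameters and one-sided growth, Corollary 1 needs only $\log^{O(1)}n$ evaluations.

## 4 Conclusion

For monotone operators with one-sided componentwise growth on explicit packing–covering polytopes, the deterministic complexity is $\tilde\Theta(L_1/\varepsilon)$. Large positive values of the operator cost only logarithmic factors, whereas large negative values can cost a power of the dimension.

The exponent $12$ has not been optimized, and we make no claim about practical speed. Our results do not remove the exponential factor of [11] for the normwise class. The randomized complexity of the one-sided class, and networks whose routes are too numerous to list, are left open.

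# Supplementary Material

## A Further Related Work

**Related conditions.** A coordinatewise $(L_0,L_1)$ condition for minimization, in ordinary coordinates, appears in [4]. Fischer, Räcke and Vöcking [9] showed that elasticity governs convergence times in routing games; their analysis uses separable costs and a potential. Rates that are polylogarithmic in the numerical data have long been sought for positive linear programs [6, 13, 18].

**Borrowed techniques.** Algorithm 1 is a regularized Bregman proximal method [7] with local subproblems, in the spirit of [2]. Its regularizer is built from the two-variable function of Boob, Sawlani and Wang [1], which follows Sherman [16]. That function is jointly convex only under a bound on the row loads, and the vector $h$ is how we dispense with this bound. The inner solver discretizes best-response dynamics, which are known to decrease the gap in monotone games [12]. We analyze it with Fukushima's gap function [10]. The lower bounds use the resisting oracle and the increasing offsets of [14]. A different monotone chain is used for the normwise class in [15].

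## B Technical Lemmas

A dot denotes a derivative along a segment or curve, and statements about derivatives hold almost everywhere. In particular, a clipped function has derivative zero almost everywhere on the set where it equals an endpoint of its range. We use the standard fact that a continuous operator on a nonempty compact convex set has a VI solution [8].

Let $\mathrm{kl}(a',a)=a'\log(a'/a)-a'+a$.

**Lemma 3.** For $a,a'>0$ and $|s|\le1$, $\mathrm{kl}(a',a)$ is at least each of
$$(\sqrt{a'}-\sqrt a)^2,\qquad\frac{(a'-a)^2}{2\max\{a,a'\}},\qquad\frac{\min\{a,a'\}}2\log^2\frac{a'}a,\qquad s(a'-a)-as^2.$$

*Proof.* The first bound follows from $\log(a'/a)\ge2(1-\sqrt{a/a'})$. The second and third follow from Taylor's theorem in $a'$ and in $\log a$, respectively. The last follows from Fenchel's inequality $\mathrm{kl}(a',a)\ge sa'-a(e^s-1)$ and from $e^s-1-s\le s^2$. ∎

For $z,z'\in Z$, with $w$ taken at $z$, put
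$$\mathcal D(z',z)=\sum_iw_i\,\mathrm{kl}(x_i',x_i)+\Lambda\sum_j\mathrm{kl}(y_j',y_j)+\Lambda\sum_k\mathrm{kl}(\pi_k',\pi_k).$$
Let $K_k=\sum_iC_{ki}\,\mathrm{kl}(x_i',x_i)$. Then $\sum_k\pi_kK_k$ is at most the first sum in $\mathcal D(z',z)$.

Call a number $\Delta_k$ *admissible* if it is zero, or if it is the difference of two numbers that are at most $2M$ and lie between $H_k(x)$ and $H_k(x')$.

**Lemma 4.** If every $\Delta_k$ is admissible, then $\Delta_k^2\le\Lambda K_k/4$ and
$$\mathcal D(z',z)+\langle\pi-\pi',\Delta\rangle\ge\tfrac12\mathcal D(z',z).$$

*Proof.* For $s\in[\delta,1]$, the derivative of $\sqrt{g(s)}$ with respect to $\sqrt s$ is $\sqrt q-1/\sqrt q$, where $q=1-\log s\in[1,\ell+1]$. Its square is at most $\ell$. The reverse triangle inequality and Lemma 3 give
$$\Big(\sqrt{H_k(x')}-\sqrt{H_k(x)}\Big)^2\le\sum_iC_{ki}\Big(\sqrt{g(x'_i)}-\sqrt{g(x_i)}\Big)^2\le\ell K_k.$$
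Hence $\Delta_k^2\le8M\ell K_k=\Lambda K_k/4$. The last bound of Lemma 3, with $s=2\Delta_k/\Lambda$, yields
$$\tfrac\Lambda2\mathrm{kl}(\pi_k',\pi_k)+(\pi_k-\pi_k')\Delta_k\ge-2\pi_k\Delta_k^2/\Lambda\ge-\pi_kK_k/2.$$
Summing over $k$ proves the claim. ∎

## C Proofs for Section 2

### C.1 Proof of Lemma 1

We argue by induction over the states, using only that each new $x$ lies in the preceding $\mathcal N$. A *raw increment* is the change in a log-multiplier prescribed by (5) before clipping. Note that $\kappa\ell\le\gamma/(40\Lambda)$ and $2M\kappa\le\gamma/40$.

**(a)** On $(0,1]$, $g$ increases and $g(s)/s$ decreases. Thus $H(u)\le e^{2\gamma}H(x)$. The first assertion therefore passes from $h$ to $h(u)$, and $h_k(u)-h_k\le3\gamma M$.

If $h_k(u)<H_k(u)$, then $h_k(u)=h_k\ge M$, so $(Cu)_k\ge3$ by (4). The raw increment of $\log\pi_k$ is then at most $-\gamma/\Lambda\le-2\kappa$. Since $e^{-2\kappa}\le1-\kappa$, this proves (a).

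In all cases we obtain
$$\text{raw increment of }\log\pi_k\le\tfrac\gamma\Lambda\big(4M-(Cu)_k\big),\qquad\text{raw increment of }\log y_j\ge\tfrac\gamma\Lambda\big((Pu)_j-2\big).\tag{7}$$

**(b)** Let $\sigma=\ell+1-\log\pi_k\in[1,2\ell+1]$ and $a=(Cx)_k/(4\Lambda)$. We show that
$$\sigma\ge\min\{2\ell+1,a\}.$$
This holds initially, because $a\le1$. Let $\sigma'$ and $a'$ be the values at $u$, so that $a'\le e^{2\gamma}a$. If $a'\le1$, there is nothing to prove. Otherwise $(Cu)_k\ge8M$, and by (7) the value of $\sigma'$ before clipping is at least
$$\sigma+2\gamma a'\ge(1-2\gamma)\min\{2\ell+1,a'\}+2\gamma a'\ge\min\{2\ell+1,a'\}.$$
Clipping preserves this bound. Since $W\ge4\Lambda(2\ell+1)$, the claim for $\pi$ follows. For $y$, repeat the argument with $\sigma=\ell+1+\log y_j$ and $a=(Px)_j/(4\Lambda)$.

**(c)** By (7), $\log\pi_k$ rises by at most $4M\gamma/\Lambda=\gamma/(8\ell)$, and $\log y_j$ falls by at most $2\gamma/\Lambda$.

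If $\pi_k$ falls, then $\pi_k>\delta$, so $(Cu)_k\le2W$ by (b). The fall of $\log\pi_k$ is then at most
$$\kappa\ell+(2\gamma W+2M)/\Lambda\le1/\ell.$$
The same argument bounds a rise of $\log y_j$.

**(d)** Let $|\dot u|\le u$. Then $|\dot H_k|\le H_k$, and hence $|\dot h_k|\le2M$. Where $\pi_k(u)$ is interior to its range, (b) gives
$$|\dot\pi_k|/\pi_k(u)\le(\gamma W+2M)/\Lambda\le1/\ell.$$
Elsewhere the derivative vanishes. The proof for $y$ is the same, without the term $2M$. ∎

### C.2 Proof of Lemma 2

In this proof write $\|v\|^2=\sum_iw_iv_i^2/x_i$.

**Strong monotonicity.** The map $c$ is monotone, since each $y_j(u)$ is a nondecreasing function of $(Pu)_j$. Along a segment in $\mathcal N$ we therefore have
$$\langle\dot\Gamma,\dot u\rangle\ge\sum_i\frac{w_i(u)\dot u_i^2}{u_i}+\sum_k\dot\pi_k\sum_iC_{ki}\dot u_i(\log u_i-\gamma).$$

Let $Q_k=\sum_iC_{ki}\dot u_i^2/u_i$. By Cauchy–Schwarz, the last inner sum and $\dot H_k$ are both at most $\sqrt{(\ell+1)H_k(u)Q_k}$ in absolute value. Similarly, $|(C\dot u)_k|\le\sqrt{(Cu)_kQ_k}$.

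Now $\dot\pi_k\ne0$ requires $(Cu)_k<W$, and $\dot h_k\ne0$ requires $H_k(u)\le2M$. By (4) and (5), the absolute value of the $k$th term is thus at most
$$\pi_k(u)Q_k\,\frac{(\ell+1)(2M+\gamma W)}\Lambda\le\frac{\pi_k(u)Q_k}2.$$
Lemma 1(c) gives $w(u)/u\ge w/(2x)$. Integrating along the segment,
$$\langle\Gamma(u)-\Gamma(u'),u-u'\rangle\ge\tfrac14\|u-u'\|^2.\tag{8}$$
In particular, $u^*$ is unique.

**The upper face is inactive.** If $u_i=e^{2\gamma}x_i$, then $c\ge0$ and Lemma 1(c) give
$$\frac{\Gamma_i(u)}{w_i(u)}\ge\gamma+\Big(1-(1-\kappa)\frac{w_i}{w_i(u)}\Big)\log x_i\ge\gamma-\ell\kappa-\frac\gamma8>0.$$
This cannot happen at a solution, because $u_i$ is above its lower bound.

**Comput$u^*$.** Define
$$\mathcal G(u)=\max_{s\in\mathcal N}\Big\{\langle\Gamma(u),u-s\rangle-\tfrac18\|u-s\|^2\Big\}.$$
The maximizer $S(u)$ is $u-4x\Gamma(u)/w$, clipped coordinatewise to $\mathcal N$.

Where coordinate $i$ is not clipped, $|\Gamma_i(u)|\le w_i$. By (6), this implies $\gamma c_i(u)\le3\ell w_i$. Suppose that $|\dot u|\le x$, so that $|\dot u|\le Au$. Assumption 2 and Lemma 1(d) give $|\dot c_i|\le AL_1c_i$. Hence, at such a coordinate,
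$$|\dot\Gamma_i|\le A(3\ell L_1+5)w_i\le4A\ell L_1w_i.$$
It follows that $S$ is $17A\ell L_1$-Lipschitz in the norm $\|v/x\|_\infty$.

Put $\omega=1/(34A\ell L_1)$. For fixed $u$, the map $s\mapsto S((1-\omega)u+\omega s)$ is a $\frac12$-contraction of $\mathcal N$. Iterate it $J$ times to obtain $s$, and set $u'=(1-\omega)u+\omega s$. Then $s$ attains the maximum in $\mathcal G(u')$ up to an error $\xi=R^{O(1)}2^{-J}$. By (8),
$$\begin{aligned}
\mathcal G(u')&\le(1-\omega)\Big(\langle\Gamma(u'),u-s\rangle-\tfrac{1-\omega}8\|u-s\|^2\Big)+\xi\\
&\le(1-\omega)\Big(\langle\Gamma(u),u-s\rangle-\tfrac{1+\omega}8\|u-s\|^2\Big)+\xi\\
&\le(1-\omega)\mathcal G(u)+\xi.
\end{aligned}$$

We have $\mathcal G\le R^{O(1)}$. Choosing $s=u^*$ and using (8) gives
$$\mathcal G(u)\ge\tfrac18\|u-u^*\|^2\ge\tfrac b8\|u-u^*\|_\infty^2.$$
Thus $O(\ell/\omega)$ updates starting at $x$, each with $J=O(\ell)$, reach accuracy $\zeta$. They use $O(AL_1\ell^3)=O(L_1\ell^6)$ evaluations. ∎

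## D Proofs of Convergence Results

### D.1 The Regularized Solution

Define
$$\psi(z)=-\langle w,g(x)\rangle-\Lambda\sum_jg(y_j)-\Lambda\sum_kg(\pi_k),$$
$$\Psi(z,h)=(w\log x,\ \Lambda\log y,\ \Lambda\log\pi-h).$$
Then $\nabla\psi(z)=\Psi(z,H(x))$. Let $z^\circ$ solve the VI for $G+\mu\nabla\psi$ on $Z$, and write $H^\circ=H(x^\circ)$ and $\Psi^\circ=\nabla\psi(z^\circ)$. We do not need $\psi$ to be convex.

**Lemma 5.** If $H_k^\circ\ge M$, then $\pi_k^\circ=\delta$. If $\|z^T-z^\circ\|_\infty\le\delta$, then Algorithm 1 returns an $\varepsilon$-equilibrium.

*Proof.* Suppose that $H_k^\circ\ge M$, so that $(Cx^\circ)_k\ge3$. The $\pi_k$-component of $G(z^\circ)+\mu\Psi^\circ$ is at least
$$(1-\mu(\ell+1))(Cx^\circ)_k-1-\varepsilon/10>0.$$
Hence $\pi^\circ_k=\delta$.

Next we show that no multiplier of $z^\circ$ equals $1/\delta$. Take $\bar x\in U$, and put $x'=\max\{\bar x,\delta\mathbf 1\}$ and $z'=(x',\mathbf 1,\mathbf 1)$. Then $Px'\le(1+R^{-6})\mathbf 1$ and $Cx'\ge\mathbf 1$. The bounds on the data give
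$$\langle G(z'),z^\circ-z'\rangle\ge-4R^3-R^{-6}\|y^\circ\|_1.$$
With $v$ ranging over all multipliers of $z^\circ$, we also have
$$\langle\Psi^\circ,z^\circ-z'\rangle\ge-bn-2\langle\pi^\circ,H^\circ\rangle+\Lambda\sum_v(v-1)\log v.$$
The first assertion implies $\langle\pi^\circ,H^\circ\rangle\le M\|\pi^\circ\|_1+1$.

The VI for $z^\circ$ and the monotonicity of $G$ give $\langle G(z')+\mu\Psi^\circ,z^\circ-z'\rangle\le0$. Since $2M\le\Lambda$ and $R^{-6}\le\mu\Lambda$, we conclude that
$$\sum_v\big((v-1)\log v-v\big)\le\frac{5R^3}{\mu\Lambda}\le R^6.$$
Every summand is at least $-2$, while $v=1/\delta$ would contribute at least $R^8$. So no multiplier equals $1/\delta$.

Each component of $\mu\Psi^\circ$ has absolute value at most one fifth of its tolerance in Definition 1, except possibly in covering rows with $H_k^\circ\ge M$. In those rows $\pi_k^\circ=\delta$ and the component of $G$ is positive. Thus $z^\circ$ satisfies Definition 1 with $\varepsilon/5$ in place of $\varepsilon$ and with "$z_a=\delta$" in place of "$z_a=0$".

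Let $\hat z$ be the rounded output. Then $\|\hat z-z^\circ\|_\infty\le3\delta$. Also, $\hat z_a>0$ implies $z_a^\circ>\delta$, and $\hat x_i<1$ implies $x_i^\circ<1$. Between $z^\circ$ and $\hat z$, the components of $G$ and $w$ change by at most $6R^{-6}$, whereas all tolerances are at least $R^{-2}$. Hence $\hat z$ is an $\varepsilon$-equilibrium. ∎

### D.2 The Descent Inequality

Write $H^t=H(x^t)$ and $\Psi^t=\Psi(z^t,h^t)$. For $t\ge1$ let
$$r^t=\gamma G(z^t)+\Psi^t-(1-\kappa)\Psi^{t-1},\qquad D_t=\mathcal D(z^t,z^{t-1}).$$
The $x$-component of $r^t$ is $\Gamma(x^t)$, for the operator $\Gamma$ of step $t$.

Define the *clipping error* $e^t\ge0$ by
$$e_i^t=\begin{cases}\Gamma_i(u^t),&u_i^t=x_i^{t-1}/A>\delta,\\0,&\text{otherwise},\end{cases}\qquad\qquad E_t=\langle e^t,u^t\rangle.$$
By Lemma 2, all other active bounds at $u^t$ are bounds of $[\delta,1]^n$. By (5), the multipliers satisfy their box VIs for $r^t$ exactly. The size and Lipschitz constant of $\Gamma$ are $R^{O(1)}$, so replacing $u^t$ by $x^t$ costs at most $\xi:=R^{O(1)}\zeta$, with an exponent independent of $c_2$. Hence
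$$\langle r^t,z^t-z'\rangle\le\langle e^t,u^t-x'\rangle+\xi\le E_t+\xi\qquad\text{for all }z'\in Z.\tag{9}$$

Define $B_h(z',z)=\psi(z')-\psi(z)-\langle\Psi(z,h),z'-z\rangle$. Expanding with the identity $g(a)+g'(a)(a'-a)-g(a')=\mathrm{kl}(a',a)$ gives
$$B_h(z',z)=\mathcal D(z',z)+\langle\pi-\pi',H(x')-h\rangle.\tag{10}$$
Put $\Phi_t=B_{h^t}(z^\circ,z^t)$.

**Lemma 6.** For all $t\ge0$,
$$\Phi_t\ge\tfrac12\mathcal D(z^\circ,z^t),\qquad\Phi_{t+1}\le(1-\kappa)\Phi_t-\tfrac14D_{t+1}+E_{t+1}+\xi.$$

*Proof.* We first record two facts.

(i) The difference $h_k^{t+1}-h_k^t$ is admissible for the pair $x^t,x^{t+1}$. Indeed, if it is nonzero, then $h_k^{t+1}=H_k^{t+1}$, and either $h_k^t=H_k^t$ or $H_k^{t+1}<h_k^t\le H_k^t$.

(ii) Either $H_k^\circ-h_k^t$ is admissible for the pair $x^t,x^\circ$, or
$$(\pi_k^t-\pi_k^\circ)(H_k^\circ-h_k^t)\ge0.$$
If $H_k^\circ\le h_k^t$, admissibility follows from $h_k^t\le\min\{H_k^t,2M\}$. If $h_k^t<H_k^\circ<M$, it follows from $h_k^t=H_k^t$. In the remaining case, $\pi_k^\circ=\delta$ by Lemma 5, and the product is nonnegative.

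Discarding the nonnegative products in (ii) and applying (10) and Lemma 4 proves the first inequality.

Now use (9) at time $t+1$ with $z'=z^\circ$. Together with the VI for $z^\circ$ and the monotonicity of $G$, it gives
$$\big\langle(1-\kappa)(\Psi^{t+1}-\Psi^t)+\kappa(\Psi^{t+1}-\Psi^\circ),\ z^{t+1}-z^\circ\big\rangle\le E_{t+1}+\xi.$$
By the definition of $B$, the left side equals
$$\Phi_{t+1}-(1-\kappa)\Phi_t+(1-\kappa)B_{h^t}(z^{t+1},z^t)+\kappa B_{H^\circ}(z^{t+1},z^\circ).$$

Expand the last two terms by (10), and split $H^{t+1}=h^{t+1}+(H^{t+1}-h^{t+1})$. By (i), (ii) and Lemma 4, their sum is at least
$$\tfrac{1-\kappa}2D_{t+1}+\big\langle(1-\kappa)\pi^t+\kappa\pi^\circ-\pi^{t+1},\ H^{t+1}-h^{t+1}\big\rangle.$$
Wherever $H_k^{t+1}>h_k^{t+1}$, Lemma 1(a) gives
$$\pi_k^{t+1}\le\max\{\delta,(1-\kappa)\pi_k^t\}\le(1-\kappa)\pi_k^t+\kappa\pi_k^\circ.$$
The inner product is therefore nonnegative, which completes the proof. ∎

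### D.3 Contraction of the Clipping Error

**Lemma 7.** If $c_1$ is large enough, then for all $t\ge1$,
$$E_{t+1}\le\tfrac14E_t+\tfrac1{20}(D_t+D_{t+1})+\xi.$$

*Proof.* On the support of $e^{t+1}$ we have $x^t=Au^{t+1}$. Add (9) at time $t+1$ with $z'=z^t$ to (9) at time $t$ with $z'=z^{t+1}$. This gives
$$\langle r^{t+1}-r^t,z^{t+1}-z^t\rangle\le-(A-1)E_{t+1}+E_t+2\xi.\tag{11}$$

Consider the norm
$$\|v\|_t^2=\sum_i\frac{w_i^tv_{x,i}^2}{x_i^t}+\Lambda\sum_j\frac{v_{y,j}^2}{y_j^t}+\Lambda\sum_k\frac{v_{\pi,k}^2}{\pi_k^t},$$
and denote its dual by $\|\cdot\|_*$. In one step, $w$, $y$ and $\pi$ change by at most a factor $2$, and $x$ grows by at most a factor $2$. Lemma 3 gives $\|z^{t+1}-z^t\|_t^2\le4D_{t+1}$.

We claim that
$$\|\Psi^s-\Psi^{s-1}\|_*^2=O(A\ell^3)\,D_s\qquad\text{for }s\in\{t,t+1\},\tag{12}$$
with a constant independent of $c_1$. Note that $x^t\le Ax^{s'}$ for $s'\in\{t-1,t,t+1\}$. We bound the squared dual norms of the parts of $\Psi^s-\Psi^{s-1}$ separately.

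1. The part $w^s\log(x^s/x^{s-1})$ contributes at most $16AD_s$, by the third bound of Lemma 3.
2. The parts $\Lambda\log(y^s/y^{s-1})$ and $\Lambda\log(\pi^s/\pi^{s-1})$ contribute at most $8D_s$, by the same bound.
3. The part $h^{s-1}-h^s$ contributes at most $D_s$, by fact (i) above and Lemma 4.
4. The remaining part is $(C^\top p)\log x^{s-1}$, where $p=\pi^s-\pi^{s-1}$. If $p_k\ne0$, then $\pi_k^s$ or $\pi_k^{s-1}$ exceeds $\delta$, so $(Cx^t)_k\le AW$ by Lemma 1(b). By Cauchy–Schwarz and Lemma 3, the contribution is at most
$$\ell^2\sum_i\frac{x_i^t(C^\top p)_i^2}{w_i^t}\le\ell^2\sum_k(Cx^t)_k\frac{p_k^2}{\pi_k^t}\le\ell^2AW\,\frac{4D_s}\Lambda=36A\ell^3D_s.$$

This proves (12). By the monotonicity of $G$, the left side of (11) is at least
$$-\big(\|\Psi^{t+1}-\Psi^t\|_*+\|\Psi^t-\Psi^{t-1}\|_*\big)\,\|z^{t+1}-z^t\|_t.$$
Therefore
$$(A-1)E_{t+1}\le E_t+O\big(\sqrt{A\ell^3}\big)(D_t+D_{t+1})+2\xi.$$
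Divide by $A-1$. Since $A=c_1\ell^3$, the coefficient of $D_t+D_{t+1}$ becomes $O(c_1^{-1/2})$, and the lemma follows. ∎

### D.4 Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Let $V_t=\Phi_t+E_t+D_t/8$. For $t\ge1$, Lemmas 6 and 7 give
$$\begin{aligned}
V_{t+1}&\le(1-\kappa)\Phi_t-\tfrac18D_{t+1}+2E_{t+1}+\xi\\
&\le(1-\kappa)\Phi_t+\tfrac12E_t+\tfrac1{10}D_t+3\xi\\
&\le(1-\kappa)V_t+3\xi.
\end{aligned}$$
Both $V_1$ and $1/\kappa$ are at most $R^{O(1)}$. For large enough $c_2$, we obtain $V_T\le\delta^3/4$.

On the other hand, $w\ge\delta\mathbf 1$, so Lemmas 3 and 6 imply
$$V_T\ge\tfrac12\mathcal D(z^\circ,z^T)\ge\tfrac\delta4\|z^T-z^\circ\|_\infty^2.$$
Lemma 5 now shows that the output is an $\varepsilon$-equilibrium. There are $T=O(\ell^6/\varepsilon)$ steps, and each uses $O(L_1\ell^6)$ evaluations by Lemma 2. ∎

**Proof of Corollary 2.** Let $d_k$ be the demands and $\bar d=\max_kd_k$. The route formulation is as follows.

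- Route $p$ carries flow $2\bar dx_p$, and $F_p(x)$ is its cost.
- $C_{kp}=2\bar d/d_k$ if $p$ serves demand $k$.
- $P_{ep}=2\bar d/\mathrm{cap}_e$ if $p$ uses the capacitated link $e$.
- All other entries of $P$ and $C$ are zero.

The operator $F$ is monotone. If $|\dot x|\le x$, the link loads satisfy $|\dot v|\le v$, so $|\dot F|\le\beta F$. Choose $b>0$ no larger than any route cost on the cube. Apply Theorem 1 with $L_1=\beta$ and $L_0=\beta b$, and charge the toll $2\bar dy_e/\mathrm{cap}_e$ on link $e$. The capacity and toll statements are then part of Definition 1.

Fix $k$ and put $q=2\bar d\pi_k/d_k$. Let $\hat c_p\ge b$ be the tolled cost of a route $p$ serving demand $k$. Every used route satisfies $\hat c_p\le q+\varepsilon(b+q)$, and so
$$(1-\varepsilon)\hat c_p\le(1+\varepsilon)q.$$
Some route is used, since $(Cx)_k\ge1-\varepsilon$. Hence $\pi_k>0$, which implies $(Cx)_k\le1+\varepsilon$. In particular, $x_p<1$ for all routes serving demand $k$. They all satisfy $(1+\varepsilon)\hat c_p\ge(1-\varepsilon)q$, and the cost comparison follows. ∎

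## E Proofs of Lower Bounds

### E.1 Proof of Theorem 2

Here $b=1$. For a permutation $(i_1,\dots,i_n)$, put $m_0=0$ and $m_k=\max_{j\le k}x_{i_j}$. Define
$$F_{i_k}(x)=\tfrac{L_1}4(m_k-m_{k-1})-2\varepsilon.$$

Where $m_k>m_{k-1}$, we have $\dot m_k=\dot x_{i_k}$. Elsewhere $\dot m_k=\dot m_{k-1}$. Hence
$$\langle\dot F,\dot x\rangle=\tfrac{L_1}4\sum_k(\dot m_k-\dot m_{k-1})\dot m_k\ge\tfrac{L_1}8\dot m_n^2\ge0,$$
so $F$ is monotone. It is $(L_1/2)$-Lipschitz in the maximum norm, and $F_i\ge-1/2$. Thus (3) holds.

At an $\varepsilon$-equilibrium, $F_i\le\varepsilon$ for all $i$; this is automatic when $x_i=0$. It follows that $m_n\le12n\varepsilon/L_1<1$. No coordinate equals $1$, so $F_i\ge-\varepsilon$ for all $i$. This forces $x_{i_1}<\dots<x_{i_n}$. A correct output therefore determines the permutation.

At query $t$, an adversary chooses $i_t$ to be an unassigned index with the largest queried coordinate. Then $m_k=m_t$ for all $k\ge t$, so the answer is the same for every completion of the permutation. After at most $n-2$ queries, at least two permutations remain consistent with all answers. ∎

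### E.2 Proof of Theorem 3

**Construction.** The symbols in this subsection are local to it. Put
$$\theta=1/N=\eta,\qquad\nu=\log N,\qquad\rho=2\nu^3,\qquad\alpha=1-1/\nu,\qquad\tau=\theta^3.$$
For $s\ge0$ and $m,u>0$, define
$$\varphi(s)=\begin{cases}1-s,&s\le1-1/\rho,\\ \rho^{-1}e^{-\rho(s-1)-1},&s>1-1/\rho,\end{cases}\qquad f(m,u)=\big(m\varphi(u/m)-\theta\big)_+.$$
The function $\varphi$ is convex and $C^1$. It satisfies $1-s\le\varphi(s)\le1$ and $|\varphi'|\le\rho\varphi$. The function $f$ is nondecreasing in $m$ and nonincreasing in $u$.

Choose a uniformly random list of distinct indices $i_1,\dots,i_N$. For $x\in[0,1]^n$, let $\sigma=\min\{2,\sum_ix_i/N\}$, and set
$$m_0=\tfrac14e^{-\nu(\sigma-1)_+},\qquad u_k=(x_{i_k}+k\tau)^\alpha,\qquad f_k=f(m_{k-1},u_k),\qquad m_k=m_{k-1}-f_k.$$
For $k\ge1$, we have $0<m_k\le\min\{1/4,u_k+\theta\}$. Write $u_k'$ for the derivative of $u_k$ in $x_{i_k}$. For large $N$ it lies in $[1/2,e^3]$, and $x_{i_k}\le2u_k$. The operator is
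$$F_i(x)=\theta\big(2+\nu^2\sigma+\log(1+x_i/\theta)\big)-\begin{cases}u_k'f_k,&i=i_k,\\0,&i\text{ is not on the list}.\end{cases}\tag{13}$$
Its first term lies in $[2\theta,3\nu^2\theta]$.

Suppose that $f_k>0$. Abbreviate $m=m_{k-1}$, $u=u_k$ and $s=u/m$, and put
$$\lambda=\max\{1,s+1/\rho\},\qquad a=|\varphi'(s)|=e^{-\rho(\lambda-1)}.$$
Then $\lambda a\le1$. Also $a\ge\theta$, so $\lambda-1\le\nu/\rho$ and $s\le\lambda\le2$. Direct differentiation and substitution give
$$\dot m_k=(1-\lambda a)\dot m+a\dot u,\qquad m_k=(1-\lambda a)m+au+\theta.\tag{14}$$

**Monotonicity.** Along a segment, the term involving $\sigma$ contributes $\nu^2\dot\sigma^2\ge\dot m_0^2/2$ to $\langle\dot F,\dot x\rangle$. The other terms of the unlisted coordinates contribute nonnegative amounts. With $p=-\dot f_k=\dot m_k-\dot m_{k-1}$, the other terms of coordinate $i_k$ contribute at least
$$p\dot u_k+\frac{f_k\dot u_k^2}{\nu u_k}+\frac{\theta\dot x_{i_k}^2}{\theta+x_{i_k}}.\tag{15}$$
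The middle term comes from the concavity of $u_k$. It suffices to show that (15) is at least $(\dot m_k^2-\dot m_{k-1}^2)/2$, since these bounds telescope. This is clear when $f_k=0$.

Let $f_k>0$. By (14), $\dot m=(\dot u-p/a)/\lambda$. Hence
$$\begin{aligned}
p\dot u-\tfrac12(\dot m_k^2-\dot m^2)&=\Big(1-\frac1\lambda\Big)p\dot u+\Big(\frac1{\lambda a}-\frac12\Big)p^2\\
&\ge-(\lambda-1)|p\dot u|+\frac{p^2}{4a}\\
&\ge-a(\lambda-1)^2\dot u^2.
\end{aligned}$$
If $\lambda=1$, we are done.

Otherwise $\varphi(s)=a/\rho$, so $f_k>0$ implies $m>\rho\theta$ and $u\ge m/2\ge\theta$. Thus $\theta+x_{i_k}\le3u$. For $\nu\ge3e^6$, the last two terms of (15) therefore sum to at least
$$\frac{(f_k+\theta)\dot u^2}{\nu u}=\frac{a\dot u^2}{\rho\nu s}\ge\frac{a\dot u^2}{2\rho\nu}=\frac{a\nu^2\dot u^2}{\rho^2}\ge a(\lambda-1)^2\dot u^2.$$
This proves monotonicity.

**Two-sided growth.** Let $|\dot x|\le x$. Then $|\dot m_0|\le2\nu m_0$ and $|\dot u_k|\le u_k$. By (14) and induction, $|\dot m_k|\le2\nu m_k$ for all $k$. When $f_k>0$, it follows that
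$$|\dot f_k|\le a(u+2\nu\lambda m)\le6\nu am\le6\nu\rho(f_k+\theta).$$
The derivative of $u_k'$ is at most $u_k'$ in absolute value. The first term of (13) has derivative $O(\nu^2\theta)$. Finally, $f_k\le2|F_{i_k}|+6\nu^2\theta$. Together these bounds give
$$|\dot F_i|\le O(\nu^6)\theta+O(\nu^4)|F_i|.$$
The values of $F$ are $O(1)$. Its Lipschitz constant is $n^{O(1)}$, because the coefficients in the first identity of (14) are nonnegative and sum to at most $1$.

**What a solution must contain.** Let $x$ be an $\eta$-solution. Every unlisted coordinate is zero, since its component of $F$ is at least $2\theta$. Hence $m_0=1/4$.

If $x_{i_k}=1$, then $u_k/m_{k-1}\ge4$, so $f_k=0$. Otherwise $F_{i_k}\ge-\theta$, which gives $f_k\le8\nu^2\theta$. For $Q=\lfloor N/(64\nu^2)\rfloor$, we conclude that $m_Q\ge1/8$. Since $m_Q\le u_Q+\theta$, every $\eta$-solution satisfies
$$\sum_ix_i\le N\qquad\text{and}\qquad x_{i_Q}>\tau.\tag{16}$$

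**What a query reveals.** If $\sum_ix_i\ge2N$, then $m_0=\theta/4$ and all $f_k$ vanish. The answer is independent of the list.

Suppose instead that $x_{i_k}\le\tau$, and let $v=((k+1)\tau)^\alpha\le\theta$. Then $m_k\le v+\theta$, and $u_j\ge v$ for all $j>k$. Hence
$$f_j\le f(v+\theta,v)=0\qquad(j>k).$$
In this case the answer depends only on $x$ and $i_1,\dots,i_k$.

Consider a method that makes fewer than $Q$ queries. Fix its random bits, pad the queries if necessary, and regard its output as query $Q$. Define a reference run in which query $k$ is answered using the list truncated after $i_k$. In this run, query $k$ depends only on $i_1,\dots,i_{k-1}$.

Call query $k$ *lucky* if $\sum_ix_i<2N$ and $x_{i_k}>\tau$. A point with $\sum_ix_i<2N$ has at most $2N^4$ coordinates above $\tau$. The probability that some query of the reference run is lucky is therefore at most
$$\frac{2N^5}{N^6-N}=o(1).$$
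If no query is lucky, the true run agrees with the reference run, and its output violates (16). Averaging over the random bits shows that the method fails with probability $1-o(1)$ on some member of the family. Since $Q=\Omega(n^{1/6}/\log^2n)$, the theorem follows. ∎
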